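# A SHORT PROOF OF THE COORDINATION BOUND FOR GENERAL PACKING PROBLEMS WITH WEAK BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Jansen and Zhang showed that a packing problem with $M$ nonnegative continuous convex constraints on a convex compact set can be solved within a factor $c(1+\varepsilon)$ by $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ calls to a block solver of ratio $c(1+O(\varepsilon))$. We give a short proof of this result, using a different algorithm. It is a single loop based on the barrier of Batson, Spielman and Srivastava, and its analysis rests on one algebraic identity. For every $c\ge1$ and $\varepsilon\in(0,1]$, it finds both a primal and a dual solution with $\lceil 16M\varepsilon^{-2}\rceil$ calls to a solver of ratio $c(1+\varepsilon/4)$.

## 1. Introduction.

Let $B$ be a nonempty convex compact set, and let $f_1,\dots,f_M$ be nonnegative continuous convex functions on $B$. Write $f=(f_1,\dots,f_M)^T$ and $\lambda(x)=\max_m f_m(x)$, and let $e$ be the all-ones vector. The *general packing problem*, also called *min-max resource sharing*, is

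$$(P)\qquad \lambda^*=\min_{x\in B}\lambda(x).$$

As in [7], we assume $\lambda^*>0$. A *price vector* is an element of $\Delta=\{p\in\mathbb R^M : p\ge0,\ e^Tp=1\}$, and its dual value is $\Lambda(p)=\min_{y\in B}p^Tf(y)$. An average never exceeds a maximum, so

$$\Lambda(p)\le\lambda^*\le\lambda(x)\qquad\text{for all }p\in\Delta,\ x\in B.\tag{1}$$

The set $B$ is accessed through a *weak block solver* with ratio $c\ge1$ and tolerance $t>0$:

$$ABS(p,t,c)\qquad\text{given }p\in\Delta,\text{ return }\hat x\in B\text{ with }p^Tf(\hat x)\le c(1+t)\Lambda(p).$$

For an accuracy $\varepsilon\in(0,1]$, the primal and dual tasks are

$$(P_{\varepsilon,c})\qquad\text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*,$$

$$(D_{\varepsilon,c})\qquad\text{find }p\in\Delta\text{ with }\Lambda(p)\ge(1-\varepsilon)\lambda^*/c.$$

A *coordination step* consists of one call to the solver and the computation around it. By its *overhead* we mean the arithmetic operations spent outside the call, the evaluation of $f$, and the update of a combination of points of $B$.

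The main theorem of Jansen and Zhang [7, 8] gives an algorithm that solves $(P_{\varepsilon,c})$ in

$$O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$$

coordination steps, whatever the value of $c$. Each step uses $ABS(p,O(\varepsilon),c)$ and has overhead $O(M\ln\ln(M/\varepsilon))$. When $\ln c=O(\varepsilon)$, they lower the number of steps to $O(M(\varepsilon^{-2}+\ln M))$. For the dual task with general $c$, the paper [7] states the bound $O(M\varepsilon^{-3}\ln(M/\varepsilon))$ and asks for a better one.

**New results.** We prove that, for all $c\ge1$ and $\varepsilon\in(0,1]$, both $(P_{\varepsilon,c})$ and $(D_{\varepsilon,c})$ can be solved in

$$N=\lceil16M\varepsilon^{-2}\rceil$$

coordination steps, each with one call to $ABS(p,\varepsilon/4,c)$ and overhead $O(M)$. This implies all three bounds above under the same assumptions. We obtain them by replacing the algorithm of [7], and we make no claim about that particular procedure. The proof is self-contained.

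**Related results.** For $c=1$, the bound $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ is due to Grigoriadis and Khachiyan [6]; see also Villavicencio and Grigoriadis [11]. These papers, like [7, 8], use logarithmic potentials. The exponential potential methods of Plotkin, Shmoys and Tardos [10] and of Young [12] have bounds that depend on the width of the instance.

Garg and Könemann [5] gave a short width-independent argument for linear packing, with $O(M\varepsilon^{-2}\ln M)$ iterations. Müller, Radke and Vygen [9] and Blankenburg [2] treat convex problems with several blocks and weak solvers by multiplicative price updates. For one block, the bound of [2] is again $O(M\varepsilon^{-2}\ln M)$, and it is shown there to be optimal within a restricted class of algorithms. A bound of this form does not imply the theorem of Jansen and Zhang, as the case $\varepsilon=1/\ln M$ shows. Recently Diakonikolas and Kornowski [4] obtained a nearly linear dependence on $1/\varepsilon$ for packing linear programs in a different model, where the oracle returns matrix-vector products.

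**Main ideas.** The potential function is taken from spectral sparsification. It is the upper barrier of Batson, Spielman and Srivastava [1], restricted to diagonal matrices. Our Lemma 2 is a slightly weakened diagonal case of their barrier shift lemma, in the form for arbitrary rank due to de Carli Silva, Harvey and Sato ([1, Lemma 3.3], [3, Lemma 19]). Our Lemma 1 corresponds to an estimate in the proof of [1, Lemma 3.5]. We prove both lemmas directly. Scaling each answer of the solver according to the load it creates is also familiar from [5].

Our contribution is to observe that the condition for shifting this barrier is a single linear inequality, whose coefficients can be handed to a weak block solver as prices. We know of no earlier use of the barrier for this purpose. Each answer is scaled to have cost one, and then the potential cannot increase, however poor the answer is. The ratio $c$ therefore enters only in the last estimate. The scaling phases, the two stopping rules, the estimate for the initial solution and the implicitly defined potential of [7] are no longer needed.

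Section 2 defines the potential and the prices, Section 3 states the algorithm, and Section 4 proves the theorem.

## 2. Barrier potential function.

The algorithm accumulates load on the $M$ constraints and keeps it below a common barrier, which rises by one in every step. Let $s_m>0$ be the *slack* of constraint $m$, that is, the barrier minus the load. The potential is

$$\Phi(s)=\sum_{m=1}^M\frac1{s_m}.$$

### 2.1. Price vector function.

For a vector $s$ with positive entries, define $q=q(s)$ by

$$a_m=\frac1{s_m+1},\qquad \alpha=\sum_{m=1}^M a_m^2,\qquad q_m=a_m+\frac{a_m^2}{\alpha}.\tag{2}$$

All entries of $q$ are positive. The solver will receive the price vector $q/(e^Tq)$.

**Lemma 1** *If $s>0$, then $e^Tq(s)\le1+\Phi(s)$.*

**Proof:** By (2), $e^Tq=1+\sum_m a_m$, and $a_m<1/s_m$ for every $m$. □

**Remark.** Raising the barrier by one lowers $\Phi$ by at least $\alpha$. The term $a_m^2/\alpha$ compares the first-order effect of new load with this gain. The term $a_m$ pays for the higher-order effects, and it costs little in total when $\Phi$ is small.

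## 3. The approximation algorithm.

The algorithm runs for a fixed number of steps and returns a weighted average of the solver's answers.

**Algorithm** $\mathcal A(f,B,\varepsilon,c)$:

> $t:=\varepsilon/4$, $\ N:=\lceil M/t^2\rceil$, $\ s:=(M/t)\,e$;
>
> **for** $k=1,\dots,N$ **do**
>
> > $q_k:=q(s)$ by (2), $\ p_k:=q_k/(e^Tq_k)$;
> >
> > $x_k:=ABS(p_k,t,c)$;
> >
> > $\tau_k:=1/(q_k^Tf(x_k))$;
> >
> > $s:=s+e-\tau_kf(x_k)$;
>
> **end**
>
> choose $j$ with $\tau_j=\min_k\tau_k$;
>
> **return** $x:=\sum_k\tau_kx_k\big/\sum_k\tau_k$ and $p:=p_j$.

Here and in the proof of Theorem 1, the subscripts $k$ and $j$ refer to steps, while $m$ refers to coordinates. Since $\lambda^*>0$, the nonnegative vector $f(x_k)$ is not zero. Hence $\tau_k$ is defined and positive whenever $s>0$. The overhead of a step is $O(M)$.

## 4. Analysis of the algorithm $\mathcal A$.

The following lemma shows that any load of cost at most one is absorbed by raising the barrier by one.

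**Lemma 2** *Let $s>0$ and $q=q(s)$, and let $d\ge0$ satisfy $q^Td\le1$. Then $s'=s+e-d$ satisfies $s'>0$ and $\Phi(s')\le\Phi(s)$.*

**Proof:** We have $s'_m=1/a_m-d_m$ and, by (2), $\alpha q_m/a_m=\alpha+a_m$. Multiplying out gives

$$s'_m\,(a_m+\alpha q_md_m)=1+\alpha d_m(1-q_md_m).$$

The right side is at least $1$, because $q_md_m\le q^Td\le1$. The factor $a_m+\alpha q_md_m$ is positive, so $s'_m>0$ and $1/s'_m\le a_m+\alpha q_md_m$. Summing over $m$,

$$\Phi(s')\le\sum_m a_m+\alpha=\sum_m(a_m+a_m^2)\le\sum_m\frac{a_m}{1-a_m}=\Phi(s).\qquad\square$$

**Theorem 1** *Let $f$ and $B$ be as in Section 1, with $\lambda^*>0$, and let $c\ge1$ and $\varepsilon\in(0,1]$. After $N=\lceil16M\varepsilon^{-2}\rceil$ calls to $ABS(\cdot,\varepsilon/4,c)$, Algorithm $\mathcal A$ returns $x\in B$ and $p\in\Delta$ with*

$$\lambda(x)\le c(1+\varepsilon)\Lambda(p)\le c(1+\varepsilon)\lambda^*.$$

**Proof:** Initially $s>0$ and $\Phi(s)=t$. In step $k$ the vector $d=\tau_kf(x_k)$ satisfies $d\ge0$ and $q_k^Td=1$. By Lemma 2 and induction, $s>0$ and $\Phi(s)\le t$ hold throughout.

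The final slack vector is $(M/t+N)e-\sum_k\tau_kf(x_k)$. It is positive and $M/t\le tN$, so

$$\sum_k\tau_kf(x_k)\le(1+t)N\,e.$$

The point $x$ is a convex combination of the $x_k$ and thus lies in $B$. Convexity of $f$ gives

$$\lambda(x)\le\frac{(1+t)N}{\sum_k\tau_k}\le\frac{1+t}{\tau_j}.\tag{3}$$

By Lemma 1 and the guarantee of the block solver,

$$\frac1{\tau_j}=(e^Tq_j)\;p_j^Tf(x_j)\le(1+t)\cdot c(1+t)\Lambda(p).\tag{4}$$

Together, (3) and (4) give $\lambda(x)\le c(1+t)^3\Lambda(p)$. Finally, $(1+\varepsilon/4)^3\le1+\frac{61}{64}\varepsilon$ for $\varepsilon\le1$, and $\Lambda(p)\le\lambda^*$ by (1). □

### 4.1. The dual problem and small ratios $c$.

No separate analysis is needed for these cases. By Theorem 1 and (1),

$$\Lambda(p)\ge\frac{\lambda^*}{c(1+\varepsilon)}\ge\frac{1-\varepsilon}{c}\,\lambda^*,$$

so $p$ solves $(D_{\varepsilon,c})$. The bound $O(M(\varepsilon^{-2}+\ln M))$ of [7, Theorem 2] follows as well, without the assumption $\ln c=O(\varepsilon)$.

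For $M\ge2$ we have $\varepsilon^{-2}=O(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M)$, as one sees by treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately. For $M=1$ a single call solves the problem. Thus Theorem 1 contains the bound of [7, Theorem 1] over the whole range of parameters.

### 4.2. Analysis of accuracy.

Algorithm $\mathcal A$ solves no equation numerically, so Theorem 1 is complete in the arithmetic model of [7]. The algorithm also tolerates rounding. Take $t=\varepsilon/9$ and $N=\lceil M/t^2\rceil$, and allow the following in step $k$:

1. $q_k$ is any vector with $q(s)\le q_k\le(1+t)q(s)$;
2. $\tau_k$ is any number with $1/(1+t)\le\tau_kq_k^Tf(x_k)\le1$;
3. each new slack is rounded up by at most $t$.

Lemma 2 still applies, and rounding a slack up cannot increase $\Phi$. The total load is now at most $(1+2t)Ne\le(1+t)^2Ne$. Hence (3) loses one further factor $1+t$, and (4) loses two. We obtain

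$$\lambda(x)\le c(1+t)^6\Lambda(p)\le c\exp(2\varepsilon/3)\Lambda(p)\le c(1+\varepsilon)\Lambda(p),$$

where the last step uses the convexity of $\exp$ and $\exp(2/3)<2$. All slacks lie between $1/t$ and $(1+2t)N$. If they are rounded to multiples of $t$, each can be stored in $O(\ln(2M/\varepsilon))$ bits.

## 5. Conclusion.

The theorem of Jansen and Zhang follows from one invariant: the sum of the reciprocal slacks never increases. The same argument removes both logarithmic terms from their bound, lowers the overhead to $O(M)$, and gives a dual solution for every ratio $c$. We have not determined whether $O(M\varepsilon^{-2})$ is the best possible number of calls for methods with overhead $O(M)$.
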